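# Small-signal stability of power systems with losses and inexact voltage droop: dimension two is critical

Claude

*Autonomous unpublished manuscript*

**Abstract.** The decentralized stability conditions of Niehues, Delabays, Büttner and Hellmann assume a common $R/X$ ratio and an exact $V$–$q$ droop. We determine how large a violation $\varepsilon$ of these assumptions can be tolerated by grids that have bounded degrees and parameters and meet the conditions with a fixed margin. On every topology, $\varepsilon\le cN^{-1/2}$ preserves small-signal stability, where $N$ counts the buses outside radial feeders. If the number of these buses within $r$ lines of any one of them grows at most like $r^2$, the tolerance does not depend on $N$. This covers grids laid out in the plane with bounded density and line length. The exponent two cannot be raised. For every larger exponent and sufficiently wide parameter bounds, we construct grids that meet the droop condition with any prescribed safety factor and are destabilized by $R/X$ ratios of order $N^{-1/2}$. The analysis rests on the marginal loss factors of the grid. Once these are known, they also give explicit bus-wise stability conditions in which the losses need not be small.

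## I. Introduction

Much of the theory of power system stability, from the model of Bergen and Hill [2] to the conditions for inverters in [3], [4], is built on lossless lines. Without losses the power flow Jacobian is symmetric, and energy, passivity and phase arguments apply.

Niehues et al. [1] obtained a particularly general result of this type. Each bus checks that its transfer matrix is accretive and that its voltage droop exceeds a bound set by the adjacent lines. Bačić et al. [6] have since found the exact stability criterion for the lossless model, and Häberle et al. [5] treat line dynamics with a small, uniform $R/X$ ratio. The result of [1] needs all lines to share one $R/X$ ratio, and it needs each device to react to voltage and to reactive power in exact proportion. Its authors single out the second assumption as the main obstacle, because it keeps their robustness statement from applying to actual system parameters.

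The difficulty lies at low frequency. A large grid has modes arbitrarily close to the origin, so perturbation theory gives a tolerance that vanishes with the size of the grid. At fixed voltage amplitudes, Gershgorin's theorem avoids this problem [7], [8], but coupling to the amplitudes destroys the required sign pattern. Kastendiek et al. [9] bound the effect of asymmetric couplings through the algebraic connectivity $\lambda_2$. Their bounds admit asymmetries of order $\sqrt{\lambda_2}$, which can be as small as $1/N$. They also treat heterogeneous $R/X$ for nodes that are sectorial in voltage–current coordinates, a property that power-synchronized converters lack at zero frequency [10]. Hallinan and Lestas [11] report that they know of no decentralized result for the low-frequency range without a stiff voltage source, and they check this range centrally.

In this paper we find the worst-case tolerance of the conditions of [1], for bounded data and a fixed margin. It is decided by the volume growth of the meshed part of the grid. Up to quadratic growth it is independent of the size. For faster power laws it is of order $N^{-1/2}$, a scale fragility in the sense of [12].

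We weight the buses with the left null vector of the Jacobian. Such vectors give the penalty factors of economic dispatch [13], and they are the usual weights for directed Laplacians [14]. For a Laplacian the weights are positive by the Perron–Frobenius theorem, which does not apply here. Our main step shows that they are nevertheless positive and slowly varying, by adapting Moser's logarithmic test function [15]. The growth integral that appears is the classical one for recurrence, due to Karp, Varopoulos and Grigor'yan (see [16]).

## II. Statement of the main result

Consider a connected grid with voltages $v_n=V_ne^{j\varphi_n}$. The line between $n$ and $m$ has admittance $-jy_{nm}e^{j\kappa_{nm}}$, where $y_{nm}>0$ and $\tan\kappa_{nm}=R/X$. The injected powers are

$$\sigma_n:=q_n+jp_n=\sum_{m\sim n}y_{nm}e^{j\kappa_{nm}}\,(V_n^2-\bar v_nv_m).\tag{1}$$

From now on $V_n,\varphi_n,p_n,q_n$ denote the values at an operating point of this lossy grid, and $\Delta$ marks deviations. As in [1], a device sets its relative amplitude velocity $\varrho_n$ and its frequency $\omega_n$:

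$$\begin{bmatrix}\varrho_n\\ \omega_n\end{bmatrix}=-\mathbf T_n(s)\left(\begin{bmatrix}\Delta q_n+\alpha_n\Delta V_n\\ \Delta p_n\end{bmatrix}+\mathbf h_n(s)\,\Delta V_n\right).\tag{2}$$

The matrix $\mathbf T_n$ and the vector $\mathbf h_n$ are real-rational, proper and internally stable. The term $\mathbf h_n$, absent in [1], is the reaction to the voltage that does not follow the droop. We call

$$\varepsilon:=\max\Big\{\max_{n\sim m}|\kappa_{nm}|,\ \max_n\sup_{\Re s\ge0}|\mathbf h_n(s)|\Big\}$$

the *defect* of the grid. A common loss angle can be rotated into the devices as in [1], and $\kappa_{nm}$ is then the deviation from it. The grid is *stable* if all eigenvalues of its linearization have negative real part, except for a simple zero that belongs to the uniform phase shift.

In our notation, the droop bound of [1] is

$$\alpha_n^{\rm th}:=2\sum_{m\sim n}y_{nm}\Big(\frac{V_m}{\cos(\varphi_n-\varphi_m)}-V_n\Big).$$

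For $\Lambda\ge1$, we call a grid *$\Lambda$-admissible* if the following conditions hold.

- **(A1)** All degrees and all $|\alpha_n|$ are at most $\Lambda$. All $y_{nm}$ and $V_n$ lie in $[1/\Lambda,\Lambda]$, and $\cos(\varphi_n-\varphi_m)\ge1/\Lambda$ on every line.
- **(A2)** $\alpha_n\ge\alpha_n^{\rm th}+1/\Lambda$ at every bus.
- **(A3)** For $\Re s\ge0$, the matrix $\mathbf W_n:=\mathbf T_n^{-1}$ has no pole and its Hermitian part satisfies $\operatorname{He}\mathbf W_n(s)\succeq\mathbf I/\Lambda$. If also $|s|\le1$, the norms of $\mathbf W_n,\mathbf W_n',\mathbf h_n',\mathbf h_n''$ are at most $\Lambda$.

These are the conditions of [1] with a margin and with bounded data. They are checked bus by bus, as if there were no losses.

The *core* of the grid is what remains when buses of degree one are deleted, one at a time, until none is left. A radial grid has a core of one bus. A *growth function* is a function $\mathcal V$ on $[1,\infty)$ with $\mathcal V(1)=1$ such that $\mathcal V(r)/r^2$ is nondecreasing and $\mathcal V(r)/r^3$ is nonincreasing. A $\Lambda$-admissible grid *has growth $\mathcal V$* if every ball of graph radius $r\ge1$ in its core contains at most $\Lambda\mathcal V(r)$ buses. Put

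$$\mathcal R(r):=\int_1^r\frac{t\,dt}{\mathcal V(t)},\qquad N_{\mathcal V}(S):=\sup\{\mathcal V(r):\mathcal R(r)\le S\}.$$

Thus $N_{\mathcal V}(S)$ is finite for all $S$ exactly when $\mathcal R(\infty)=\infty$.

**Theorem 1 (Tolerance to losses and inexact droop).** *For every $\Lambda$ there are $c>0$ and $S\ge1$, depending only on $\Lambda$, with the following property. A $\Lambda$-admissible grid with at most $N$ core buses is stable if $\varepsilon\le c/\sqrt N$. A $\Lambda$-admissible grid with growth $\mathcal V$ is stable, whatever its size, if*

$$\varepsilon\le c\big/\sqrt{N_{\mathcal V}(S)}.$$

**Theorem 2 (Sharpness).** *Fix $S\ge1$, an angle $\psi\in(0,\pi/4]$, a safety factor $\Theta\ge1$, and a transfer matrix $\mathbf T$ that satisfies (A3) for some constant. There are $\Lambda$ and $C$ with the following property. For every growth function $\mathcal V$ and every $N$ with $N':=\min\{N,N_{\mathcal V}(S)\}\ge C$, some $\Lambda$-admissible grid with growth $\mathcal V$, at most $N$ buses and defect*

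$$\varepsilon\le C\big/\sqrt{N'}$$

*has a positive real eigenvalue. In this grid $V_n=1$, $\mathbf T_n=\mathbf T$, $\alpha_n\ge\Theta\alpha_n^{\rm th}$, and all phase differences across lines are at most $\psi$. The defect can be chosen to consist of losses alone ($\kappa_{nm}\ge0$, $\mathbf h_n=0$) or of constant droop errors alone ($\kappa_{nm}=0$).*

The proofs are in Appendices C and D. Let $\varepsilon_*(N)$ be the supremum of all $\varepsilon\le1$ such that every $\Lambda$-admissible grid with growth $\mathcal V$, at most $N$ core buses and defect at most $\varepsilon$ is stable.

**Corollary 3.** *If $\int_1^\infty r\,dr/\mathcal V(r)=\infty$, then $\inf_N\varepsilon_*(N)>0$ for every $\Lambda$. If the integral is finite and $\Lambda$ is large enough, then $\varepsilon_*(N)$ lies between two positive multiples of $N^{-1/2}$.*

*Proof.* The lower bounds are Theorem 1. For the upper bound, take $S\ge\mathcal R(\infty)$ in Theorem 2 and note that the class of grids grows with $\Lambda$. ∎

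The mechanism behind these results is the following. Along a loaded corridor of length about $1/\varepsilon$, small losses add up to a coupling that is much stronger in one direction than in the other. Such a one-way coupling can turn the interaction of phases and amplitudes into positive feedback. One long corridor is too weak for this, so about $1/\varepsilon$ of them must act in parallel, which takes $1/\varepsilon^2$ buses. Their flows must also be gathered at a single bus through a bounded reactance. With quadratic growth this is impossible, because the gathering reactance diverges logarithmically.

Section III applies the theorems to concrete grids and devices. Section IV states the underlying low-frequency result, which also allows loads and line dynamics. Section V gives explicit conditions for defects that are not small, and Section VI concludes.

## III. Concrete systems

### A. Radial and geographic grids

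For radial grids, Theorem 1 applies with $N=1$. More generally, radial feeders of any depth can be attached without lowering the guaranteed tolerance, as long as the grid stays $\Lambda$-admissible.

Suppose that the core is drawn in the plane, possibly with crossings, with lines of length at most one and at most $\rho$ buses in any unit square. A ball of radius $r$ then contains at most $9\rho r^2$ buses. Hence there is a tolerance that depends only on $\Lambda$ and $\rho$.

The constant in front of $r^2$ matters. For $\mathcal V(r)=\min\{r^3,\rho r^2\}$ with $\rho\ge1$, one finds $N_{\mathcal V}(S)=\rho^3e^{2\rho(S-1)+2}$. For large $\Lambda$, Theorem 1 and Theorem 2 with $S=2$ give

$$ce^{-C\rho}\le\inf_N\varepsilon_*(N)\le Ce^{-\rho}.$$

### B. Devices

The general first-order droop law is $(\varrho_n,\omega_n)^\top=-\mathbf T_n(\Delta q_n,\Delta p_n)^\top-\mathbf c_n\Delta V_n$, with six free constants. It has the form (2) with $(\alpha_n,0)^\top+\mathbf h_n=\mathbf T_n^{-1}\mathbf c_n$. The analysis of [1] needs the second entry of this vector to vanish. Theorem 1 covers an open set of all six constants.

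Filtered droop control and the third-order machine model have $\mathbf W_n=\operatorname{diag}(\tau_n,\ m_ns+d_n)$. They satisfy (A3) for some $\Lambda$ whenever $\tau_n,d_n>0$ and $m_n\ge0$. No overdamping and no feed-through term is required. Shunts and voltage-dependent loads at a bus only change $\alpha_n$ and $\mathbf h_n$.

Dispatchable virtual oscillator control linearizes to $\varrho_n+j\omega_n=-k\,\Delta(\sigma_n/V_n^2)-k'\Delta V_n$. This gives $\mathbf T_n=kV_n^{-2}\mathbf I$, $\alpha_n=k'V_n^2/k-2q_n/V_n$ and $\mathbf h_n=(0,-2p_n/V_n)^\top$. Its active power loading is therefore a defect. Theorem 1 covers light loading, and the conditions of Section V can be evaluated at any loading.

## IV. Loads and line dynamics

Let $\mathbf x_n=(u_n,\vartheta_n)^\top=(\Delta V_n/V_n,\ \Delta\varphi_n)^\top$, so that $(\varrho_n,\omega_n)^\top=s\mathbf x_n$. Write $[a+jb]$ for the real matrix with rows $(a,-b)$ and $(b,a)$. Differentiating (1) and inserting the result in (2) gives

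$$\mathbf A(s)\mathbf x=0,\qquad \mathbf A(s)=\mathbf J(s)+s\bigoplus_n\mathbf W_n(s),\tag{3}$$

where

$$(\mathbf J\mathbf x)_n=\sum_{m\sim n}[k_{nm}](\mathbf x_n-\mathbf x_m)+\mathbf z_nu_n,\tag{4}$$

$$k_{nm}=y_{nm}V_nV_me^{j(\kappa_{nm}+\varphi_m-\varphi_n)},\qquad \mathbf z_n=\begin{bmatrix}2q_n+\alpha_nV_n\\2p_n\end{bmatrix}+V_n\mathbf h_n(s).$$

The characteristic polynomial of the grid is $\det(s\mathbf I+\bigoplus_n\mathbf T_n\,\mathbf J)$ times the stable internal polynomials of the devices. If the $\mathbf W_n$ have no poles in $\Re s\ge0$, its zeros there are those of $\det\mathbf A(s)$, with the same multiplicities.

The matrix $\mathbf J$ is *local*: its $2\times2$ blocks vanish unless the two buses are equal or adjacent. It annihilates the uniform phase shift $\mathbf 1_\varphi$, which equals $(0,1)^\top$ at every bus. Let $\mathbf J_0$ be the matrix (4) for the same voltages, computed with $\kappa_{nm}=0$ and $\mathbf h_n=0$. Following [6], define the symmetric matrix $\boldsymbol\Upsilon$ by

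$$\mathbf u^\top\boldsymbol\Upsilon\mathbf u=\sum_n\Big(\alpha_nV_n+2V_n^2\sum_{m\sim n}y_{nm}\Big)u_n^2-\sum_{\rm lines}\frac{y_{nm}V_nV_m}{\cos(\varphi_n-\varphi_m)}(u_n+u_m)^2.$$

Its row sums are $V_n(\alpha_n-\alpha_n^{\rm th})$. So (A1) and (A2) imply the following condition, with $t_n=\Lambda$.

- **(A2′)** There is a vector $\mathbf t$ with $0<t_n\le\Lambda$ and $(\boldsymbol\Upsilon\mathbf t)_n\ge1/\Lambda$ for all $n$.

The topology enters through the capacity

$$\operatorname{cap}_\varepsilon(n):=\min_{0\le\eta\le1,\ \eta_n=1}\Big\{\sum_{{\rm lines}\ (k,l)}(\eta_k-\eta_l)^2+\varepsilon^2\!\!\sum_{k\ \text{on a cycle}}\!\!\eta_k^2\Big\}.$$

**Proposition 4 (Low frequencies).** *Assume (A1) and (A2′). Let $\mathbf A(s)$ be any local matrix function, analytic at $0$, such that*

$$\mathbf A(s)=\mathbf J_0+\mathbf E+s\mathbf A_1+s^2\mathbf A_2(s)\qquad(\Re s\ge0,\ |s|\le1/\Lambda).$$

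*Here $\mathbf E$ and $\mathbf A_1$ are real and $\mathbf E\mathbf 1_\varphi=0$. The blocks of $\mathbf E$ have norm at most $\varepsilon$, and those of $\mathbf A_1$ and $\mathbf A_2(s)$ at most $\Lambda$. Let $d_n$ be the second entry of $(\mathbf A_1\mathbf 1_\varphi)_n$. Suppose that the buses can be partitioned into connected clusters of at most $\Lambda$ buses, each with $\sum d_n\ge1/\Lambda$.*

*There are $c,s_0>0$, depending only on $\Lambda$, such that if $\varepsilon\le c$ and $\operatorname{cap}_\varepsilon(n)\le c$ for all $n$, then $\det\mathbf A$ has a simple zero at $0$ and no other zero with $\Re s\ge0$, $|s|\le s_0$.*

The proof is in Appendix B. No passivity is assumed, only positive frequency damping on local average. Line dynamics leave $\mathbf A(0)$ unchanged and contribute local terms to $\mathbf A_1$ and $\mathbf A_2$, so they are allowed whenever these bounds hold. The range $|s|>s_0$ then needs a separate argument. For static loads it is short (Appendix C).

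**Corollary 5.** *Theorem 1 remains true, as a statement about the zeros of $\det\mathbf A$, if (A2) is replaced by (A2′) and some buses are static loads with $\mathbf W_n=0$, provided that each load is within $\Lambda$ lines of a bus satisfying (A3). The bounds on $\mathbf h_n$ are kept at all buses.*

## V. Large losses

We now drop (A1)–(A3) and all smallness assumptions. Let the $\mathbf h_n$ be constant, and identify $\mathbf z_n$ with the complex number $z_n$ whose real and imaginary parts are its two entries. The singular matrix $\mathbf J$ has a real left null vector with components $(\ell_n^q,\ell_n^p)^\top$. We call $\nu_n=\ell_n^p+j\ell_n^q$ the *loss factors*. They are found from one sparse linear system.

These weights are forced. If $\operatorname{He}(\boldsymbol\Pi\mathbf J)\succeq0$ for a real matrix $\boldsymbol\Pi$, then this semidefinite form vanishes at $\mathbf 1_\varphi$, and therefore $\mathbf 1_\varphi^\top\boldsymbol\Pi\mathbf J=0$.

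Put $k^\pm_{nm}=\tfrac12(\nu_nk_{nm}\pm\nu_mk_{mn})$. For $\chi\in(0,1)$ define

$$\mu_n:=\Re(\nu_nz_n)-\frac2{1-\chi}\sum_{m\sim n}\frac{(\Im k^-_{nm})^2}{\Re k^+_{nm}},$$

$$\boldsymbol\Gamma_n:=\sum_{m\sim n}\frac{\operatorname{diag}\big((\Re k^-_{nm})^2+4(\Im k^+_{nm})^2,\ (\Re k^-_{nm})^2\big)}{\chi\,\Re k^+_{nm}}.$$

**Proposition 6 (Loss factor conditions).** *Suppose that $\Re k^+_{nm}>0$ on every line and $\mu_n>0$ at every bus. Suppose that for $\Re s\ge0$ each $\mathbf W_n$ has no pole and $\operatorname{He}([\nu_n]\mathbf W_n(s))\succ0$. The grid is stable if for every $\omega>0$ there is a $\lambda\ge0$ such that, at every bus,*

$$\operatorname{diag}(\mu_n,0)+\omega\operatorname{He}\big((\lambda+j)[\nu_n]\mathbf W_n(j\omega)\big)\succ\lambda^2\boldsymbol\Gamma_n.\tag{5}$$

The proof is in Appendix E. At zero defect we have $\nu_n=1$ and $\boldsymbol\Gamma_n=0$. Small $\chi$ and large $\lambda$ then give back the conditions of [1], with $\alpha_n>\alpha_n^{\rm th}$.

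For constant $\mathbf W_n$ no frequency sweep is needed. Take $\lambda=a\omega$ with a common $a>0$. Let $\mathbf P_n=a\operatorname{He}([\nu_n]\mathbf W_n)-a^2\boldsymbol\Gamma_n$, and let $b_n$ be an off-diagonal entry of the skew part of $[\nu_n]\mathbf W_n$. Expanding a $2\times2$ determinant shows that (5) holds for all $\omega>0$ if $\mathbf P_n\succ0$ and $\mu_n(\mathbf P_n)_{22}>b_n^2$.

## VI. Discussion and Conclusion

For bounded data and a fixed margin, the conditions of [1] survive small heterogeneous losses and small droop errors on radial and geographic grids of any size. Passivity margins alone do not explain this. With the same kind of margins and slightly faster growth, the worst-case tolerance decays like $N^{-1/2}$.

The results are linear, and Theorems 1 and 2 concern the worst case in a class. The unstable grids are designed for the purpose, and a particular grid of fast growth may be much more tolerant. We have not optimized the constants, and Section III-A shows that the size-independent tolerance is necessarily small when the density is large. For a given grid, Proposition 6 is the quantitative tool. Two questions remain open: whether (A2′) can be relaxed to the exact lossless criterion of [6] with a margin, and whether the region of attraction is also uniform in the size.

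## Appendix A. Notational preliminaries

In Appendices A–C, the constants $c$, $C$ and those implied by $O(\cdot)$ depend only on $\Lambda$ and may change from line to line.

Orient every line. An *index* is a bus or a line. The *base* of a bus is the bus itself, and the base of a line $e=(n,m)$ is $n$. A function on buses is evaluated at an index through its base. Two indices are *close* if their bases are equal or adjacent. If a matrix couples only close indices, its $\ell^2$ and $\ell^\infty$ operator norms are at most $C$ times its largest entry.

Define $\mathbf D$ by $(\mathbf D\mathbf x)_n=u_n$ and $(\mathbf D\mathbf x)_{(n,m)}=\vartheta_n-\vartheta_m$. Its kernel is spanned by $\mathbf 1_\varphi$.

Let $\mathbf F$ be local with $\mathbf F\mathbf 1_\varphi=0$. Then $(\mathbf F\mathbf x)_n$ is unchanged when $\vartheta_n\mathbf 1_\varphi$ is subtracted from $\mathbf x$. Hence $\mathbf F=\tilde{\mathbf F}\mathbf D$, where the rows of $\tilde{\mathbf F}$ at $n$ involve only indices close to $n$, and their nonzero entries are, up to sign, entries of the same rows of $\mathbf F$. If $\mathbf F$ is also real and symmetric, then

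$$\mathbf x^\top\mathbf F\mathbf x=\sum_{n,m}F^{uu}_{nm}u_nu_m+2\sum_n\sum_{m\sim n}F^{u\vartheta}_{nm}u_n(\vartheta_m-\vartheta_n)-\sum_{\rm lines}F^{\vartheta\vartheta}_{nm}(\vartheta_n-\vartheta_m)^2.\tag{6}$$

This defines a symmetric matrix $\mathbf Q[\mathbf F]$ with $\mathbf F=\mathbf D^\top\mathbf Q[\mathbf F]\mathbf D$.

For a lossless line $e=(n,m)$, put $w_e=y_{nm}V_nV_m$, $\psi_e=\varphi_m-\varphi_n$ and $g_e=\vartheta_n-\vartheta_m$. By (4), it contributes

$$P_e=w_e\big(g_e\cos\psi_e-(u_n+u_m)\sin\psi_e\big)\tag{7}$$

to $\Delta p_n$ and $-P_e$ to $\Delta p_m$. To $\Delta q_l$, for $l\in\{n,m\}$, it contributes

$$2y_{nm}V_l^2u_l-w_e(u_n+u_m)\sec\psi_e-P_e\tan\psi_e.\tag{8}$$

It follows that $\mathbf J_0$ is symmetric and that $\mathbf Q:=\mathbf Q[\mathbf J_0]$ is the matrix of the form

$$\mathbf u^\top\boldsymbol\Upsilon\mathbf u+\sum_ew_e\cos\psi_e\big(g_e-(u_n+u_m)\tan\psi_e\big)^2$$

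in the free variables $(\mathbf u,\mathbf g)$.

Under (A2′), $\boldsymbol\Upsilon$ is a symmetric nonsingular M-matrix. So it is positive definite, $\boldsymbol\Upsilon^{-1}$ has nonnegative entries, and $\boldsymbol\Upsilon^{-1}\mathbf 1\le\Lambda\mathbf t$. Thus $\|\boldsymbol\Upsilon^{-1}\|_2\le\|\boldsymbol\Upsilon^{-1}\|_\infty\le\Lambda^2$. The substitution $g_e\mapsto g_e-(u_n+u_m)\tan\psi_e$ and its inverse have bounded entries and couple only close indices. Therefore

$$\mathbf Q\succeq c\mathbf I,\qquad\|\mathbf Q^{-1}\|_\infty\le C.\tag{9}$$

## Appendix B. Proof of Proposition 4

Write $\mathbf J=\mathbf J_0+\mathbf E$. A left null vector $\boldsymbol\ell$ of $\mathbf J$ is *$\delta$-slow* if $\boldsymbol\ell_n=\pi_n(\beta_n,1)^\top$ with $\pi_n>0$, and the vector $\mathbf X$ with entries

$$X_n=\beta_n,\qquad X_{(n,m)}=\log(\pi_n/\pi_m)$$

satisfies $\|\mathbf X\|_\infty\le\delta$. Throughout, $\varepsilon\le\delta$, and $\delta$ is small enough in terms of $\Lambda$. The constants do not depend on $\delta$. Let $\boldsymbol\Pi=\bigoplus_n\pi_n[1+j\beta_n]$, and let $\|\cdot\|_\pi$ be the $\ell^2$ norm with weights $\pi$.

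### A. Slow loss factors restore positivity

**Lemma 7.** *Let $\boldsymbol\ell$ be $\delta$-slow, and let $\mathbf S$ and $\mathbf K$ be the symmetric and skew parts of $\boldsymbol\Pi\mathbf J$. For all complex $\mathbf x$,*

$$\mathbf x^\dagger\mathbf S\mathbf x\ge c\|\mathbf D\mathbf x\|_\pi^2,\qquad|\mathbf x^\dagger\mathbf K\mathbf x|\le C\delta\|\mathbf x\|_\pi\|\mathbf D\mathbf x\|_\pi.$$

*In particular, $\mathbf 1_\varphi$ spans the kernel of $\mathbf J$.*

*Proof.* Since $\boldsymbol\Pi^\top\mathbf 1_\varphi=\boldsymbol\ell$, the matrix $\boldsymbol\Pi\mathbf J$ annihilates $\mathbf 1_\varphi$ from both sides. So $\mathbf S\mathbf 1_\varphi=\mathbf K\mathbf 1_\varphi=0$. Both matrices are local, with blocks $\mathbf S_{nm}=\pi_n\big((\mathbf J_0)_{nm}+O(\delta)\big)$ and $\mathbf K_{nm}=O(\delta\pi_n)$. By (6),

$$\mathbf Q[\mathbf S]_{ab}=\sqrt{\pi_a\pi_b}\,\big(Q_{ab}+O(\delta)\big)$$

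for close $a,b$, and the other entries vanish. Now (9) gives the first bound. The second follows from $\mathbf K=\tilde{\mathbf K}\mathbf D$ and the Cauchy–Schwarz inequality. ∎

### B. Small capacity makes the loss factors slow

**Lemma 8.** *If $\boldsymbol\ell$ is $\delta$-slow, then $|X_a|\le C\big(\sqrt{\operatorname{cap}_\varepsilon(n)}+\varepsilon\big)$ for every index $a$ with base $n$.*

*Proof.* Put $\mathbf f=\mathbf Q\mathbf D\boldsymbol\ell+\tilde{\mathbf E}^\top\boldsymbol\ell$. Then $\mathbf D^\top\mathbf f=\mathbf J^\top\boldsymbol\ell=0$. So $\mathbf f$ vanishes on buses and is a circulation on the lines. In particular, it vanishes on every line that lies on no cycle.

Let $F_a=f_a/\pi_a$. Since $(\mathbf D\boldsymbol\ell)_a=\pi_aX_a(1+O(\delta))$, we have

$$\mathbf F=\hat{\mathbf Q}\mathbf X+\mathbf r,\qquad \hat Q_{ab}=Q_{ab}(1+O(\delta)),\qquad\|\mathbf r\|_\infty\le C\varepsilon.$$

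By (9), $\|\hat{\mathbf Q}^{-1}\|_\infty\le C$. Hence $\mathbf Z:=\hat{\mathbf Q}^{-1}\mathbf F$ satisfies $\|\mathbf Z-\mathbf X\|_\infty\le C\varepsilon$, and the entries of $\mathbf Z$ and $\mathbf F$ are bounded by $C$.

Let $\eta$ attain $\operatorname{cap}_\varepsilon(n)=:\mathcal C^2$. Let $\gamma_a^2$ be the sum of $(\eta_k-\eta_l)^2$ over the lines at the base of $a$, so that $\|\boldsymbol\gamma\|\le C\mathcal C$. Put $Y_a=\eta_aZ_a$ and $\Phi_a=\eta_aF_a$. For close indices $|\eta_a-\eta_b|\le\gamma_a$, so $\Phi_a=(\hat{\mathbf Q}\mathbf Y)_a+O(\gamma_a)$. With (9), this gives

$$\boldsymbol\Phi^\top\mathbf Y\ge c\|\mathbf Y\|^2-C\mathcal C\|\mathbf Y\|,\qquad\|\boldsymbol\Phi\|\le C(\|\mathbf Y\|+\mathcal C).\tag{10}$$

A circulation is orthogonal to the differences of any function on the buses. For the function $\eta^2/\pi$, this reads

$$0=\sum_{e=(k,l)}F_e\Big[\eta_k^2\big(\exp X_e-1\big)+(\eta_l^2-\eta_k^2)\exp X_e\Big].$$

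Here $\eta_k(\exp X_e-1)=Y_e+O(\delta|Y_e|+\varepsilon\eta_k)$ and $|\eta_l^2-\eta_k^2|\le2\eta_k\gamma_e+\gamma_e^2$. Only lines on cycles contribute, and on these lines the vector $(\varepsilon\eta_k)$ has norm at most $C\mathcal C$. Therefore

$$\boldsymbol\Phi^\top\mathbf Y\le C\|\boldsymbol\Phi\|\big(\delta\|\mathbf Y\|+\mathcal C\big)+C\mathcal C^2.$$

For small $\delta$, comparison with (10) yields $\|\mathbf Y\|\le C\mathcal C$. If $a$ has base $n$, then $Z_a=Y_a$, and the claim follows. ∎

**Lemma 9.** *For fixed small $\delta$, the matrix $\mathbf J$ has a $\delta$-slow left null vector if $\varepsilon$ and $\max_n\operatorname{cap}_\varepsilon(n)$ are small enough in terms of $\delta$ and $\Lambda$.*

*Proof.* Take them so small that the bound of Lemma 8 is at most $\delta/2$. Let $\mathcal T$ be the set of $t\in[0,1]$ for which $\mathbf J_t=\mathbf J_0+t\mathbf E$ has a $\delta$-slow left null vector. It contains $0$, with $\boldsymbol\ell=\mathbf 1_\varphi$. It is closed, because the vectors of the required form with $\pi=1$ at a fixed bus form a compact set.

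Let $t\in\mathcal T$. By Lemma 7, $\mathbf J_t$ has corank one. Nearby matrices of the family have corank at most one, and they annihilate $\mathbf 1_\varphi$. Their left kernels are therefore lines that depend continuously on the parameter. By Lemma 8, the vector at $t$ is $\delta/2$-slow, so the nearby ones are $\delta$-slow. Thus $\mathcal T$ is open in $[0,1]$, and $1\in\mathcal T$. ∎

### C. Excluding slow unstable modes

Take $\boldsymbol\ell$ from Lemma 9. For $\|\mathbf x\|_\pi=1$, put

$$G=\|\mathbf D\mathbf x\|_\pi,\qquad w=\mathbf x^\dagger\boldsymbol\Pi\big(\mathbf A_1+s\mathbf A_2(s)\big)\mathbf x.$$

Both $G$ and $|w|$ are at most $C$. In the term of $w$ that belongs to bus $n$, replace $\mathbf x$ by $\vartheta_n\mathbf 1_\varphi$. This gives

$$w=\sum_n\pi_n\hat d_n|\vartheta_n|^2+O(G+|s|),$$

where $\hat d_n=(\beta_n,1)(\mathbf A_1\mathbf 1_\varphi)_n=d_n+O(\delta)$ is real. Within a cluster, $\pi_n$ is constant up to a factor $1+O(\delta)$, and $\vartheta_n$ is constant up to a bounded number of entries of $\mathbf D\mathbf x$. The damping assumption therefore implies

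$$\Re w\ge c-C(\delta+G+|s|),\qquad|\Im w|\le C(G+|s|).\tag{11}$$

Suppose that $\mathbf A(s)\mathbf x=0$ with $\Re s\ge0$ and $0<|s|\le s_0$. Then

$$\mathbf x^\dagger\mathbf S\mathbf x+\mathbf x^\dagger\mathbf K\mathbf x+sw=0,\tag{12}$$

where the first term is real and the second is imaginary. Lemma 7 gives $G^2\le C|s|$. By (11), $\Re w\ge c$ once $\delta$ and $s_0$ are small. The real part of (12) now gives

$$G^2+\Re s\le C|s|\,|\Im w|\le C|s|(G+|s|),$$

so $G\le C|s|$ and $\Re s\le C|s|^2$. The imaginary part gives

$$c|\Im s|\le C\delta G+C\,\Re s\le C(\delta+|s|)|s|.$$

Together these yield $|s|\le C(\delta+s_0)|s|$, which is false for small $\delta$ and $s_0$.

Finally, $\mathbf J$ has corank one, so the derivative of $\det\mathbf A$ at $0$ is a nonzero multiple of $\boldsymbol\ell^\top\mathbf A_1\mathbf 1_\varphi$. This number is positive, by (11) with $s=0$ and $\mathbf x$ proportional to $\mathbf 1_\varphi$. The zero at the origin is thus simple. ∎

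## Appendix C. Proofs of Theorem 1 and Corollary 5

*Proof of Theorem 1.* The matrix (3) satisfies the assumptions of Proposition 4 with a larger $\Lambda$, with $\mathbf E=\mathbf J(0)-\mathbf J_0$, and with $C\varepsilon$ in place of $\varepsilon$. Single buses serve as clusters, because $d_n=(\mathbf W_n(0))_{22}\ge1/\Lambda$.

All cycles lie in the core. We define $\eta$ on the core and extend it as a constant along each feeder, so it suffices to bound the capacity of a core bus $n$. The choice $\eta\equiv1$ gives $\operatorname{cap}_{C\varepsilon}(n)\le C\varepsilon^2N$.

For the second assertion we may assume that $N_{\mathcal V}(S)$ is finite, since otherwise $\varepsilon=0$. Then $N_{\mathcal V}(S)=\mathcal V(r)$ with $\mathcal R(r)=S$. Put $\eta_n=1$, and $\eta=\max\{0,1-\mathcal R(i)/S\}$ at distance $i\ge1$ from $n$. At most $C\mathcal V(2^k)$ core lines have their nearer end at a distance in $[2^k,2^{k+1})$. Across each of them, $\eta$ changes by at most $2^k/(S\mathcal V(2^k))$. Since $t^2/\mathcal V(t)$ is nonincreasing,

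$$\sum_{\rm lines}(\eta_l-\eta_m)^2\le\frac C{S^2}\sum_{1\le 2^k<r}\frac{4^k}{\mathcal V(2^k)}\le\frac C{S^2}\big(1+2\mathcal R(r)\big)\le\frac CS.$$

Hence $\operatorname{cap}_{C\varepsilon}(n)\le C/S+C\varepsilon^2N_{\mathcal V}(S)$.

For large $S$ and small $c$, Proposition 4 applies in both cases and settles $|s|\le s_0$. For $\Re s\ge0$ and $|s|\ge s_0$, we use $\mathbf J_0\succeq0$, $\|\mathbf J(s)-\mathbf J_0\|\le C\varepsilon$ and (A3):

$$\Re\big(s^{-1}\mathbf x^\dagger\mathbf A(s)\mathbf x\big)\ge(1/\Lambda-C\varepsilon/s_0)\|\mathbf x\|^2.\tag{13}$$

For small $c$ the right side is positive, so $\mathbf A(s)$ is invertible. ∎

*Proof of Corollary 5.* A breadth-first forest rooted at the buses that satisfy (A3) gives connected clusters of bounded size with $\sum d_n\ge1/\Lambda$. So the range $|s|\le s_0$ is settled as before.

Let $\mathbf A(s)\mathbf x=0$ with $\Re s\ge0$, $|s|\ge s_0$ and $\|\mathbf x\|=1$. Split $\mathbf x=\mathbf x_{\rm g}+\mathbf x_{\rm l}$ into its parts on the roots and on the loads. The computation in (13) gives $\|\mathbf x_{\rm g}\|^2\le C\varepsilon$. The equations at the loads give $\mathbf x_{\rm l}^\dagger\mathbf J(s)\mathbf x=0$, so $\mathbf x_{\rm l}^\dagger\mathbf J_0\mathbf x_{\rm l}\le C\sqrt\varepsilon$. Since $\mathbf x_{\rm l}$ vanishes at the root of each cluster, (9) gives $\|\mathbf x_{\rm l}\|^2\le C\|\mathbf D\mathbf x_{\rm l}\|^2\le C\sqrt\varepsilon$. For small $\varepsilon$ this contradicts $\|\mathbf x\|=1$. ∎

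## Appendix D. Proof of Theorem 2

We build a one-way coupling and a small lossless network that responds with the wrong sign, and then combine them. All amplitudes are $V_n=1$. Constants may now depend on $S,\psi,\Theta$ and $\mathbf T$, but not on $\mathcal V$ or on the small parameter $\varepsilon$.

### A. A one-way connector

Let $\alpha=2\Theta$. For $|\phi|\le\pi/4$, put

$$c(\phi)=\frac{2\tan\phi}{\alpha+4-4\sec\phi}.$$

The denominator exceeds $0.3$. Let $a=\alpha$ in the version with losses and $a=1$ in the version with droop errors, and set $b=a\,c(\psi/2)>0$. Fix $L\ge1$. Let $M=\lceil L/(b\varepsilon)\rceil$, and let $K$ be the power of two with $M\le K<2M$. Assume that $K^2\le N_{\mathcal V}(S)$.

Define widths $n_0=1$ and $n_i=\min\{K,\ 2^{\lfloor\log_2(\mathcal V(i)/i)\rfloor}\}$ for $i\ge1$. Then $n_1=1$ and $n_{i+1}/n_i\in\{1,2,4\}$. Let $d$ be the first $i$ with $n_i=K$. From $i\le\mathcal V(i)/i\le i^2$ we get $\sqrt K\le d\le K$. Moreover $\mathcal V(d-1)<K^2$, so $\mathcal R(d-1)\le S$ and

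$$1\le r_0:=\sum_{i=1}^d\frac1{n_i}\le3+2S.\tag{14}$$

The *connector* has layers $i=0,\dots,i_*$, where $i_*=2d+2M$. The buses of layer $i$ are the dyadic intervals of $[0,1)$ of length $1/n_{\min(i,\,i_*-i)}$. Nested intervals in consecutive layers are joined by a line with $y=1$. The result is a tree that fans out from a terminal $A$ into $K$ strands of $2M$ lines each, followed by a mirrored tree that ends at a terminal $B$. All interior buses have droop $\alpha$.

The phase differences in the two trees are zero. From one layer to the next, they are $\psi/2$ on the first half of each strand and a constant $\psi'\in[-\psi,\psi]$ on the second half. Only the first halves carry a defect. Either their lines have $\kappa=\varepsilon$, or their interior buses have $\mathbf h=(0,-\varepsilon)^\top$.

**Lemma 10.** *Restrict the static equations (4) of the connector to vectors that are constant on layers. For fixed $L$ and small $\varepsilon$, the block of the interior layers has positive determinant. After it is eliminated, the powers that flow from the terminals into the connector are*

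$$\Delta q_A=G_Au_A,\qquad\Delta p_A=e^{-L}G(\vartheta_A-\vartheta_B),$$
$$\Delta q_B=G_Bu_B,\qquad\Delta p_B=G(\vartheta_B-\vartheta_A),$$

*up to a matrix that tends to zero with $\varepsilon$, uniformly in $\mathcal V$ and $\psi'$. Here $G_A,G_B,G\in[1/C_0,1]$, and $C_0$ does not depend on $L$.*

*Proof.* Implied constants in this proof may depend on $L$. Take a solution of the interior equations. Let $P_i$ be the expression (7) on a line from layer $i$ to layer $i+1$, and let $\psi_i$ be the phase difference on that line.

By (8), the reactive power equations form a tridiagonal system for the $u_i$. Its sources are bounded multiples of the $P_i$ on the strands. In each row, the off-diagonal entries sum in modulus to at most $\theta$ times the diagonal entry, for a constant $\theta<1$ that does not depend on $L$. This remains true when the $O(\varepsilon)$ terms are included. Put

$$U=|u_A|+|u_B|,\qquad Z=\max_{\rm strands}|P_i|+\theta^dU.$$

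The Neumann series gives $u_i=O(Z)$ on the strands, including their ends.

At an interior bus of a strand, the reactive power equation is

$$(\alpha+4)u_i-(u_{i-1}+2u_i+u_{i+1})\sec\psi_i=(P_{i-1}+P_i)\tan\psi_i+O(\varepsilon Z).\tag{15}$$

The active power equation is $P_i=P_{i-1}$ inside the second half. Inside the first half it is

$$P_i-P_{i-1}=\big(a\varepsilon+O(\varepsilon^2)\big)u_i.\tag{16}$$

For droop errors this is immediate. Losses multiply the complex power of both lines at the bus by $e^{j\varepsilon}$, and dividing the bus equation by this factor gives $P_i-P_{i-1}=\alpha u_i\sin\varepsilon$. At the two ends of the first half, the flows balance up to $O(\varepsilon Z)$.

Consecutive strand flows thus differ by $O(\varepsilon Z)$. On each half, $\tilde u_i=u_i-c(\psi_i)P_i$ therefore solves (15) with right side $O(\varepsilon Z)$ and boundary values $O(Z)$. Diagonal dominance gives $|\tilde u_i|\le C(\varepsilon+\theta^{m_i})Z$, where $m_i$ is the distance to the nearer end of that half. As $M=O(1/\varepsilon)$, we get $\sum_i|\tilde u_i|=O(Z)$.

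Let $I=KP_{d+2M-1}$ be the total flow towards $B$. It is conserved in the second tree, so $\Delta p_B=-I$. Inserting $u_i=c(\psi/2)P_i+\tilde u_i$ in (16) and solving backwards gives

$$P_i=\frac IK\,e^{-b\varepsilon\max(d+M-i,\,0)}+O(\varepsilon Z)\tag{17}$$

on the strands. For small $\varepsilon$, it follows that $Z\le2(|I|/K+\theta^dU)=o(|I|+U)$. Since $K\varepsilon=O(1)$, conservation in the first tree gives

$$\Delta p_A=KP_d+O(Z)=e^{-L}I+o(|I|+U).$$

The two trees contribute $r_0\Delta p_A$ and $r_0I$ to $\vartheta_A-\vartheta_B$. By (7), the strands contribute

$$\sum_i\big(\sec\psi_i+2c(\psi_i)\tan\psi_i\big)P_i+O(Z).$$

The coefficients in this sum are positive and bounded independently of $L$, and there are $2M\le2K$ terms. With (14) and (17),

$$\vartheta_A-\vartheta_B=I/G+o(|I|+U),\qquad1\le1/G\le C_0.$$

This proves the formulas for $\Delta p_A$ and $\Delta p_B$.

Inside the first tree the reactive power equations have no sources, and $u_d=O(Z)$. Hence $u_1=\theta'u_A+O(Z)$ with $0\le\theta'\le\theta$, and $\Delta q_A=u_A-u_1$ has the stated form. The same argument applies at $B$.

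If the terminal values vanish, these estimates force $I=0$ and $Z=0$, and then the solution vanishes. So the interior block is invertible. The argument also works with defect $t\varepsilon$ on the same graph, for every $t\in[0,1]$, with $b$ replaced by $tb$. At $t=0$, the block is the restriction of a positive definite matrix to an invariant subspace, by (9). Its determinant is therefore positive for all $t$. ∎

### B. A response of the wrong sign

Take a path of buses $0,1,\dots,k+1$ with phases $\varphi_i=i\psi$ and lossless lines with $y=\zeta\le1$. For $1\le i\le k$, join bus $i$ to a new bus $i'$ of the same phase by a lossless line with $y=1$. The buses $1,\dots,k$ have droop $\sin\psi$, and all others have droop $2\Theta$. We call this network the *frame*.

Hold $\mathbf x_{k+1}=(0,1)^\top$ and $\mathbf x_0=\mathbf x_{i'}=0$. With $\mathbf H=\operatorname{diag}(1+\sin\psi,\,1)$ and $\mathbf O=[e^{j\psi}]$, the static equations at the buses $1,\dots,k$ are

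$$\big(\mathbf H+O(\zeta)\big)\mathbf x_i=\zeta\mathbf O\mathbf x_{i+1}+\zeta\mathbf O^\top\mathbf x_{i-1}.$$

For small $\zeta$ their determinant is positive, and the resulting injection at bus $0$ is

$$\Delta p_0=-\zeta^{k+1}\big(\tau_k+O(\zeta)\big),\qquad\tau_k=\big(\mathbf O(\mathbf H^{-1}\mathbf O)^k\big)_{22}.$$

The eigenvalues of $\mathbf H^{-1}\mathbf O$ are not real, because

$$(2+\sin\psi)^2\cos^2\psi-4(1+\sin\psi)=\sin^2\psi\,\big(1-(2+\sin\psi)^2\big)<0.$$

Also $\tau_0=\cos\psi\ne0$. So $\tau_k$ is a positive multiple of $\cos(k\xi+\xi_0)$ for some $\xi\in(0,\pi)$ and $\xi_0$, and it is negative for some $k\ge1$.

Fix such a $k$. Then fix $\zeta$ so small that the determinant above is positive, $p_*:=\Delta p_0>0$, and $\sin\psi>\Theta\alpha_i^{\rm th}=4\Theta\zeta(\sec\psi-1)$ for $1\le i\le k$. Advancing the phase of bus $k+1$ thus increases the power that bus $0$ sends into the frame. This cannot happen when all amplitudes are held fixed.

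### C. Assembling the grid

For each $i\le k$, attach a connector with $A=0$, $B=i'$ and $\psi'=-\psi/2+i\psi/M$. This choice matches the phases at its ends. Multiply all $y$, $\alpha$ and $\mathbf h$ inside the connectors by a factor $y_*\ge1$.

Let $\mathbf J_{\rm red}$ be the static matrix on layer-constant vectors, with the rows and columns of bus $k+1$ deleted. We claim that $\det\mathbf J_{\rm red}<0$ if first $y_*$ is chosen large, then $L$ large, and then $\varepsilon$ small.

By Lemma 10, eliminating the interiors of the connectors preserves the sign of the determinant. Ignore for the moment the terms that contain $e^{-L}$ or vanish with $\varepsilon$. The two rows of each bus $i'$ and the reactive power row of bus $0$ then have positive coefficients of order $y_*$. Divide by these coefficients. As $y_*\to\infty$, the rows converge to

$$u_{i'},\qquad\vartheta_{i'}-\vartheta_0,\qquad u_0,$$

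uniformly for $G_A,G_B,G\in[1/C_0,1]$.

In the limit, we eliminate these variables and then the buses $1,\dots,k$, again without changing the sign. What remains is a scalar: the injection $\Delta p_0$ for $\mathbf x_0=\mathbf x_{i'}=(0,1)^\top$ and $\mathbf x_{k+1}=0$. Subtracting $\mathbf 1_\varphi$ shows that it equals $-p_*<0$. So for a large fixed $y_*$, the determinant is negative and bounded away from zero. It stays negative when the ignored terms are restored, if $L$ is large and $\varepsilon$ is small. This proves the claim.

Now take two copies of this grid and identify their buses $k+1$. Give every bus the transfer matrix $\mathbf T$. Consider the layer-constant vectors that have opposite signs on the two copies and vanish at the shared bus. They form an invariant subspace, on which $\mathbf J$ acts as $\mathbf J_{\rm red}$. The real function $\det\big(s\mathbf I+\bigoplus\mathbf T(s)\,\mathbf J_{\rm red}\big)$ is negative at $s=0$, because (A3) implies $\det\mathbf T(0)>0$. It tends to $+\infty$ as $s\to+\infty$. Hence the grid has a positive real eigenvalue.

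The numbers $k,\zeta,y_*,L$ are now fixed, so the degrees and parameters are bounded. Inside the connectors, $\alpha_n=2\Theta y_*$ and $\alpha_n^{\rm th}\le4(\sqrt2-1)y_*<1.7y_*$. The connector lines at frame buses have zero phase difference and add nothing to $\alpha_n^{\rm th}$. So (A1)–(A3) and $\alpha_n\ge\Theta\alpha_n^{\rm th}$ hold, with $\Lambda$ independent of $\varepsilon$ and $\mathcal V$.

To check the growth, take a ball of radius $r$ whose center is at distance $r'$ from the two frames. If $r\ge r'/2$, the ball lies within distance $3r$ of the frames, and it contains at most $C\big(1+\sum_{1\le i\le3r}\mathcal V(i)/i\big)\le C\mathcal V(r)$ buses. If $r<r'/2$, it lies in one connector, in layers whose widths differ by a factor of at most $18$. All its buses lie inside one dyadic interval of the narrowest of these layers. It therefore contains at most $18(2r+1)\le54\mathcal V(r)$ buses.

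The grid has at most $CK^2\le C'/\varepsilon^2$ buses and defect at most $y_*\varepsilon$. Choose $\varepsilon=C_1/\sqrt{N'}$, with $C_1$ so large that both $K^2$ and the number of buses are at most $N'$. This $\varepsilon$ is small enough once $N'$ exceeds a constant. ∎

## Appendix E. Proof of Proposition 6

Let $\boldsymbol\Pi=\bigoplus_n[\nu_n]$ and $\mathbf W=\bigoplus_n\mathbf W_n$, and split $\boldsymbol\Pi\mathbf J=\mathbf S+\mathbf K$ into its symmetric and skew parts. The equation $\mathbf 1_\varphi^\top\boldsymbol\Pi\mathbf J=0$ reads

$$\sum_{m\sim n}\Re k^-_{nm}=0,\qquad\Im(\nu_nz_n)=-2\sum_{m\sim n}\Im k^-_{nm}.\tag{18}$$

On a line $(n,m)$, write $\mathbf x^\pm=(u^\pm,\vartheta^\pm)^\top=\mathbf x_n\pm\mathbf x_m$. The line contributes $(\mathbf x^-)^\dagger[k^+]\mathbf x^-+(\mathbf x^+)^\dagger[k^-]\mathbf x^-$ to $\mathbf x^\dagger\boldsymbol\Pi\mathbf J\mathbf x$. Bus $n$ contributes $\Re(\nu_nz_n)|u_n|^2+\Im(\nu_nz_n)\bar\vartheta_nu_n$.

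By the first equation in (18), the terms $\Re k^-\,(|\mathbf x_n|^2-|\mathbf x_m|^2)$ sum to zero. By the second, the terms $\Im(\nu_nz_n)\bar\vartheta_nu_n$ sum to $-\sum_{\rm lines}\Im k^-\,(\bar\vartheta^+u^-+\bar\vartheta^-u^+)$. What remains is

$$\mathbf x^\dagger\mathbf S\mathbf x=\sum_{\rm lines}\Big(\Re k^+\,|\mathbf x^-|^2-2\,\Im k^-\,\Re(\bar u^+\vartheta^-)\Big)+\sum_n\Re(\nu_nz_n)|u_n|^2,$$

$$\mathbf x^\dagger\mathbf K\mathbf x=j\sum_{\rm lines}\Big(\Re k^-\,\Im\big((\mathbf x^+)^\dagger\mathbf x^-\big)+2\,\Im k^+\,\Im(\bar\vartheta^-u^-)\Big).$$

Completing the square on each line, with the fraction $1-\chi$ of $\Re k^+|\mathbf x^-|^2$, gives

$$\mathbf x^\dagger\mathbf S\mathbf x\ge\chi\sum_{\rm lines}\Re k^+\,|\mathbf x^-|^2+\sum_n\mu_n|u_n|^2.\tag{19}$$

Each term of $\mathbf x^\dagger\mathbf K\mathbf x$ has modulus at most $|\mathbf x^-|\,\xi$, where $\xi=|\Re k^-|\,|\mathbf x^+|+2|\Im k^+|\,|u^-|$. We have

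$$\xi^2/4\le(\Re k^-)^2\big(|\mathbf x_n|^2+|\mathbf x_m|^2\big)+4(\Im k^+)^2\big(|u_n|^2+|u_m|^2\big).$$

Completing the square once more yields

$$\mathbf x^\dagger\mathbf S\mathbf x-\lambda|\mathbf x^\dagger\mathbf K\mathbf x|\ge\sum_n\mathbf x_n^\dagger\big(\operatorname{diag}(\mu_n,0)-\lambda^2\boldsymbol\Gamma_n\big)\mathbf x_n.\tag{20}$$

For $t\in[0,1]$, put $\mathbf A_t(s)=\mathbf S+t\mathbf K+s\boldsymbol\Pi\mathbf W(s)$. We apply the Popov-type multiplier $1-j\lambda$. By (5) and (20), $\Re\big((1-j\lambda)\,\mathbf x^\dagger\mathbf A_t(j\omega)\mathbf x\big)>0$ for $\mathbf x\ne0$ and $\omega>0$. By conjugation, $\mathbf A_t(j\omega)$ is invertible for all $\omega\ne0$.

By (19), $\mathbf 1_\varphi$ spans both the left and the right kernel of $\mathbf A_t(0)$. Since $\mathbf 1_\varphi^\top\boldsymbol\Pi\mathbf W(0)\mathbf 1_\varphi>0$, the zero of $\det\mathbf A_t$ at the origin is simple. The zeros in $\Re s\ge0$ are bounded uniformly in $t$, because $(\boldsymbol\Pi\mathbf W)^{-1}$ is bounded there. By the argument principle, the number of zeros of $s^{-1}\det\mathbf A_t(s)$ in $\Re s>0$ does not depend on $t$.

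At $t=0$ there are none, since $\Re\big(s^{-1}\mathbf x^\dagger\mathbf A_0(s)\mathbf x\big)>0$ for $\Re s>0$. At $t=1$ the matrix is $\boldsymbol\Pi\mathbf A(s)$, so the grid is stable. ∎
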